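# Finiteness of Greedy Coordinate Ascent for Quadratic Problems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze and Danninger showed that their primitive method for indefinite quadratic problems is finite if it reaches a Karush–Kuhn–Tucker point from every starting point. We prove that no computable criterion characterizes this property. We treat the version of the method which omits the optional improvement steps and uses Dantzig's pivot rule, in exact arithmetic. Over a box, this is greedy coordinate ascent with exact line search. The property is undecidable however ties are broken. If ties go to the least index, it is $\Pi^1_1$-complete, even in bounded dimension, and hence not even arithmetical. Both results hold on the unit cube, for objectives with one positive eigenvalue and only two Karush–Kuhn–Tucker values. We also construct a single unconstrained least squares problem for which termination from a given rational point is undecidable. Equivalently, termination of matching pursuit is undecidable for a fixed finite dictionary.

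**Key words.** Gauss–Southwell rule, indefinite quadratic problems, jamming, matching pursuit, undecidability.

## 1. Introduction

For the problem

$$g(x)=\tfrac12x^TQx+c^Tx\to\max!\quad\text{subject to}\quad x\in M, \tag{1.1}$$

with a polyhedron $M$, Bomze and Danninger [4] describe two global methods. The first, PRIMALG, simply repeats an improvement step. Since $g$ takes finitely many values at Karush–Kuhn–Tucker (KKT) points, PRIMALG is finite under their assumption (4.1), which is the following property:

$$\text{from every point of }M\text{, the method reaches a KKT point in finitely many steps.} \tag{F}$$

Knowing no simple conditions that ensure (F), they add a safeguard against jamming and obtain their second method, COPOSGLOBAL. It is natural to ask for a test that tells when the safeguard can be dropped. Here we show that, for the basic version of PRIMALG, no exact test exists, and we determine how hard the question is.

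The subroutines of PRIMALG leave some choices open, so we must fix them. We omit steps 4–6 of the procedure IMPR, which are declared optional in [4], together with their refinements in EFFIMPR. At a point that is not KKT, the method then finds an ascent direction by the simplex method on the tangent cone and performs an exact line search. Let $M=[0,1]^n$ or $M=\mathbb R^n$. We write the tangent cone as the nonnegative span of the feasible signed coordinate vectors and use Dantzig's rule. One step then reads as follows:

*Among the feasible signed coordinate vectors, choose one along which $g$ has the largest slope, and maximize $g$ on the feasible part of that ray.*

This is greedy, or Gauss–Southwell, coordinate ascent. A *run* is a sequence of such steps in exact arithmetic; it ends if and when it reaches a KKT point. The *least-index rule* resolves ties in favour of the variable listed first.

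We prove that (F) is undecidable for rational problems on the cube, whatever rule is used for ties. Under the least-index rule it is $\Pi^1_1$-complete, already in bounded dimension. Thus (F) is then not equivalent to any statement obtained from a decidable condition by quantifying over integers. The examples have exactly one positive eigenvalue, the smallest number for which [4] calls the improvement step at all. Termination from a given rational point is undecidable for one fixed indefinite problem, and also for one fixed concave problem.

That feasible direction methods can jam is classical [14]. For linear programs, Fearnley and Savani [5] proved that predicting the path of Dantzig's rule is PSPACE-complete; there the state space is finite, so such questions are decidable. General piecewise affine maps and recurrent networks simulate Turing machines [8], [12]. Blondel et al. [2], [3] used Hooper's theorem [7] to show that termination of all orbits of such maps is undecidable, and Ben-Amram [1] proved $\Pi^0_2$-completeness over the integers. We borrow the stack encoding and the use of Hooper's theorem from this work, and the use of recurring computations from Harel [6].

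In those results the map may be chosen freely. Here it is generated by a symmetric matrix, each step changes one variable, and the greedy rule determines the order of the steps. The closest result of this kind known to us is the universality of symmetric analog networks supplied with an external clock [13]. Our construction has no external clock, and it must control every point of the cube, although most of these points encode no computation.

Section 2 translates machines into maps built from absolute values. Section 3 shows that greedy line searches on a sum of squares evaluate any such map exactly. In Section 4 we add one convex square, which makes every run finite unless it eventually follows the simulation. Section 5 contains the main theorems.

## 2. Encoding Machines by Absolute Values

A *machine* has states $1,\dots,p$, finitely many symbols $0,1,\dots$, and three stacks, each holding an infinite word. The state and the top symbol of the first stack determine an instruction. An instruction either halts, or it removes that symbol, pushes a prescribed finite word on each stack, permutes the stacks, and changes the state. Some instructions are *marked*. A computation may start in any configuration. It is *recurrent* if it executes marked instructions infinitely often.

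A Turing machine becomes such a machine when the two halves of its tape are kept on two stacks; a left move takes two instructions. This translation preserves the existence and the nonexistence of infinite computations.

A *loop* consists of a map

$$\Phi(z)=B|z|+b,\qquad z\in\mathbb R^k, \tag{2.1}$$

where $|z|$ is taken componentwise, and of finitely many affine functions $\ell$, called *guards*. All data are rational. We put

$$P=\{z:\ell(z)>0\text{ for all guards}\},\qquad \bar P=\{z:\ell(z)\ge0\text{ for all guards}\},$$

and require $\bar P$ to be bounded. The *orbit* of $z$ is $z,\Phi(z),\Phi^2(z),\dots$.

LEMMA 1. *From a machine one can compute a loop, whose dimension and number of guards are bounded in terms of the numbers of states and symbols, with the following properties.*

(a) *Some orbit stays in $P$ if and only if the machine has a recurrent computation.*

(b) *If some orbit stays in $\bar P$, the machine has an infinite computation.*

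(c) *Suppose that all instructions are marked. Then each configuration has a code $z\in P$ with $z_k=1$, which is rational and computable if the stacks are eventually constant. The point $\Phi(z)$ is the code of the next configuration, unless the instruction is to halt. In that case $\Phi(z)=z^*$, where $z^*\notin\bar P$ is rational, does not depend on $z$, and has $z^*_k=-1$.*

*Proof.* Let $G$ be three times the number of symbols. Give the word $a_1a_2\dots$ the value $\sum_i(3a_i+1)G^{-i}$. The values of words beginning with $a$ lie in

$$I_a=[(3a+1)/G,\ (3a+2)/G],$$

at distance at least $1/(G(G-1))$ from its endpoints. Removing $a$ is the affine bijection $t\mapsto Gt-3a-1$ from $I_a$ to $[0,1]$, and pushing $a$ is its inverse.

Conversely, assign a word to every $t\in[0,1]$. If $t\in I_a$, it is $a$ followed by the word of $Gt-3a-1$. If $t$ lies in no $I_a$, it is $000\dots$. This assignment commutes with pushing a symbol, and with removing $a$ from a number in $I_a$.

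Let $X=[1,p+1]\times[0,1]^3$. Represent state $q$ and stack values $t_1,t_2,t_3$ by $s=(q+t_1,t_2,t_3,s_4)\in X$. The instruction for $(q,a)$ corresponds to the box $(q+I_a)\times[0,1]^3$. On the box of a halting instruction put $F(s)=0$. On any other box, let $F$ be the affine map which executes the instruction and replaces $s_4$ by $3s_4-1$ if the instruction is marked, and by $3s_4$ otherwise.

Choose a continuous piecewise affine function $\psi$ of $s_1$, with rational data, that is negative off the boxes of nonhalting instructions. We require that $\psi=-1$ on the boxes of halting instructions, and that $\psi=1$ at all points representing configurations with a nonhalting instruction. The margin at the endpoints of $I_a$ makes this possible.

Call a function on $X$ *admissible* if it is a rational linear combination of $1$ and of absolute values of rational affine functions. The coordinates are nonnegative on $X$, so rational affine functions are admissible. So are their positive parts, and so is $\psi$. If $\varphi$ is affine, $\tau$ lies in a gap between the intervals $q+I_a$, and $K$ is large, then

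$$\big(\varphi(s)+K(s_1-\tau)\big)_+-\big(K(s_1-\tau)\big)_+$$

equals $\varphi(s)$ on the boxes to the right of $\tau$ and vanishes on those to the left. Adding such functions, we extend $F$ to a map on $X$ with admissible components.

Let $\varphi=(\varphi_1,\dots,\varphi_{k-1})$ list the four coordinates, followed by the affine functions whose absolute values occur in $F$ and $\psi$. Replacing $|\varphi_i(s)|$ by $|z_i|$ in $F$ and $\psi$ gives functions $\hat F$ and $\hat\psi$ on $\mathbb R^k$. Put

$$\Phi(z)=\big(\varphi(\hat F(z)),\ \hat\psi(z)\big).$$

Let $P$ be given by $(z_1,\dots,z_4)\in\operatorname{int}X$, by $z_k>0$, and by $|z_i|<R_0$ for all $i$. Here $R_0>1$ exceeds $|\psi|$ and all $|\varphi_i|$ on $X$.

After its first point, an orbit in $\bar P$ consists of points $(\varphi(s),z_k)$ with $s\in X$. The successor of such a point is $(\varphi(F(s)),\psi(s))$. Hence $\psi(s)\ge0$, so $s$ lies in the box of a nonhalting instruction. Passing to words gives an infinite computation, which proves (b). If the orbit stays in $P$, then $0<s_4<1$ throughout. So $s_4$ cannot be tripled forever, and the computation is recurrent.

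Conversely, take a recurrent computation, and let $\varepsilon_t\in\{0,1\}$ indicate whether its $t$-th instruction is marked. At time $t$, put $s_4=\sum_{j\ge0}\varepsilon_{t+j}3^{-j-1}\in(0,\tfrac12]$. The points $(\varphi(s),1)$ then form an orbit in $P$. This proves (a). For (c), use the codes $(\varphi(s),1)$ with $s_4=\frac12$, and $z^*=(\varphi(0),-1)$. □

## 3. Using Line Searches to Evaluate a Map

Let $A$ be a matrix whose columns $a_i$, called *atoms*, are unit vectors. Consider the objective $-\frac12\|r\|^2$, where $r=A(x^\circ-x)$ is the *residual* and $x^\circ$ is fixed. Its derivative with respect to $x_i$ is $a_i^Tr$. An unconstrained line search in $x_i$ replaces $r$ by $\Pi(a_i)r$, where

$$\Pi(a)=I-aa^T.$$

A *greedy step* does this for an atom maximizing $|a_i^Tr|$. The resulting process is matching pursuit [9]. It commutes with multiplication of $r$ by positive numbers.

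We first realize linear maps by projections in a prescribed order. Factorizations into orthogonal projections are well known, see [10]; we need a rational one of bounded length. Let $H$ and $V$ have coordinate vectors $h_0,\dots,h_k$ and $f_0,\dots,f_k$, respectively. Put $Z=\mathbb R^4$, $D=H\oplus V\oplus Z$, and $L=7k+11$.

LEMMA 2. *For a rational linear map $T:H\to V$ with $\|T\|\le1/(8k)$, one can compute rational unit vectors $d_1,\dots,d_L$ spanning $D$, with $|d_j^Th_i|\le\frac45$ for all $i,j$, such that*

$$\Pi(d_L)\cdots\Pi(d_1)v=Tv_H\quad\text{for all }v\in D,$$

*where $v_H$ is the component of $v$ in $H$.*

*Proof.* Begin with the $k+5$ coordinate vectors of $V\oplus Z$. These projections leave $v_H=\sum_io_ih_i$.

For $i=0,\dots,k$ append six vectors. The first is $\frac12h_i-t_i+\zeta_i$, where $t_i\in V$ is rational with $\|t_i\|\le\frac12$. We choose $\zeta_i\in Z$ by the four-square theorem so as to obtain a rational unit vector. The other five form an orthonormal basis of $\mathbb Rh_i\oplus Z$. They arise from the coordinate basis by rotating $h_i$ and one coordinate vector of $Z$ through the angle with cosine $\frac45$.

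These six projections erase $o_i$, leave the $Z$-component zero, and change the $V$-component $y$ into $(I-t_it_i^T)y+\frac12o_it_i$. So the final vector is $\frac12\sum_io_iG_it_i$, where

$$G_i=(I-t_kt_k^T)\cdots(I-t_{i+1}t_{i+1}^T),\qquad G_k=I.$$

Choose $t_i=2G_i^{-1}Th_i$ for $i=k,\dots,0$. If $\|t_j\|\le1/(2k)$ for all $j>i$, then $\|G_i^{-1}\|\le(1-1/(4k^2))^{-k}\le2$. Hence also $\|t_i\|\le1/(2k)$. □

Next we make the greedy rule respect this order, and we supply the absolute values. Enlarge $D$ to a space $E$ by new coordinate vectors $e,c_0,c_1,\dots,c_L$. Let $u_0,\dots,u_N$ denote the list

$$c_0,\ h_0,\dots,h_k,\ c_1,\dots,c_L,$$

and put

$$\rho=10^{-3},\qquad w=\sum_{m=0}^N\rho^mu_m,\qquad \delta=\rho^{N+1}.$$

The greedy rule will remove the terms of $w$ in order of size. Choose positive rationals $\alpha,\beta,C,S$ with

$$\alpha^2+\beta^2=1,\quad 0<\gamma:=\beta^2-\alpha^2\le\delta,\qquad C^2+S^2\|w\|^2=1,\quad S\le\delta. \tag{3.1}$$

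Rational points are dense on both conics, so such numbers exist, and $S$ can be taken arbitrarily small. To each $u_m$ belongs a *stage*, consisting of one or two atoms:

$$\begin{aligned}
&\text{stage of }c_0:&&c_0;\\
&\text{stage of }h_i:&&\alpha h_i+\beta f_i,\quad \alpha h_i-\beta f_i;\\
&\text{stage of }c_j,\ j\ge1:&&\tfrac15(4c_j+3d_j),\quad\tfrac15(3c_j-4d_j).
\end{aligned}\tag{3.2}$$

There is one more atom, the *restart atom*

$$a_0=Ce-Sw. \tag{3.3}$$

These atoms are rational unit vectors spanning $E$. All except $a_0$ are orthogonal to $e$.

LEMMA 3. *Let $r^0=w+v$ with $\|v\|\le\delta$. Starting from $r^0$, the greedy steps go through the stages in order, however ties are broken. Each atom in* (3.2) *is used once, and it has positive inner product with the residual when it is used. The residual after the last stage is*

$$(e^Tv)\,e+T\Big(\sum_{i=0}^k o_ih_i\Big),\qquad o_i=\gamma\beta\big(\beta\,h_i^Tr^0-\alpha\,|f_i^Tr^0|\big). \tag{3.4}$$

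*If $a_0^Tr^0=0$, then $a_0^Tr\ge S/2$ after each of these steps. All this remains true if the atom $a^*=\frac15(3e+4f_0)$ is added.*

*Proof.* We show inductively that the stage of $u_m$ begins with

$$r=\sum_{j\ge m}\rho^ju_j+v_m,\qquad\|v_m\|\le2\delta. \tag{3.5}$$

This gives $\|\rho^{-m}r-u_m\|\le0.004$. Compare the inner products of the atoms with $u_m$:

- For $u_m=c_0$, the atom $c_0$ gives $1$. All others give at most $S$ in absolute value.
- For $u_m=h_i$, both atoms of the stage give $\alpha>0.7$. All others give at most $\frac{16}{25}$ in absolute value.
- For $u_m=c_j$ with $j\ge1$, the first atom of the stage gives $\frac45$. All others give at most $\frac35$ in absolute value.

So an atom of the right stage is chosen, and its inner product with $r$ is positive.

Suppose the stage has a second atom $a'$. After the first step, $\rho^{-m}r$ lies within $0.005$ of $\beta a'$ in the stage of $h_i$, and within $0.005$ of $\frac35a'$ in the stage of $c_j$. Every other atom $a$ satisfies $|a^Ta'|\le\frac45$. Hence $a'$ is chosen next, again with positive inner product.

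In the stage of $h_i$, let $th_i+sf_i$ be the component of $r$ in the plane of $h_i$ and $f_i$. The earlier stages have not changed it. The first atom chosen is $\alpha h_i\pm\beta f_i$ with the sign of $s$; either sign may occur if $s=0$. The two projections turn this component successively into

$$(\beta t-\alpha|s|)(\beta h_i\mp\alpha f_i)\quad\text{and}\quad\gamma(\beta t-\alpha|s|)(\beta h_i\pm\alpha f_i).$$

The last vector has $h_i$-coordinate $o_i$ and norm at most $2\delta\rho^m$. These bounds sum to less than $\delta$.

The stage of $c_0$ acts as $\Pi(c_0)$, and the stage of $c_j$ acts as $\Pi(c_j)\Pi(d_j)$. Such a stage removes its term of the sum in (3.5), fixes the later terms, and does not increase the norm of the remainder. This proves (3.5). Formula (3.4) now follows from Lemma 2.

Finally, $e^Tr$ is constant during these steps. If $a_0^Tr^0=0$, we therefore have $a_0^Tr=S\,w^T(r^0-r)$. Here $w^Tr^0\ge0.99$, while $\|r\|\le2\rho$ from the first step on. □

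Now let a loop be given. Identify $\mathbb R^k$ with the span of $f_1,\dots,f_k$. Let $R\ge1$ be a rational bound for $\|z\|$ on $\bar P$, and put

$$\nu=\dim E,\quad\theta=\frac{\delta}{2\nu},\quad\eta=\frac\theta R,\quad\kappa=\frac{S\|w\|^2}{C},\quad\lambda=S^2\|w\|^2.$$

We represent $z\in\mathbb R^k$ by the residual

$$J(z)=\kappa e+w+\eta z. \tag{3.6}$$

Direct calculation gives

$$a_0^TJ(z)=0,\qquad\Pi(a_0)e=CS(\kappa e+w),\qquad CS\kappa=\lambda. \tag{3.7}$$

For $r^0=J(z)$, the numbers in (3.4) satisfy

$$1=\frac{o_0}{\gamma\beta^2\rho},\qquad|z_i|=\frac{\rho^io_0-o_i}{\gamma\alpha\beta\eta}\quad(1\le i\le k). \tag{3.8}$$

Thus every affine function of $|z|$ is a linear function of $o=\sum_io_ih_i$, with coefficients independent of $S$. In particular, there is a rational linear map $T_0:H\to\mathbb R^k$, independent of $S$, with $T_0o=\eta\Phi(z)$. Put $T=\lambda T_0$. Since $\lambda=O(S^2)$, we can choose $S$ so small that

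$$\kappa\le\theta\quad\text{and}\quad\|T\|\le S/4. \tag{3.9}$$

Then Lemma 2 applies to $T$, and all atoms are determined. A pass through all stages, followed by one step with $a_0$, is called a *sweep*.

THEOREM 4. *Let $r^0=w+v$ with $\|v\|\le\delta$ and $a_0^Tr^0=0$. Then the greedy steps from $r^0$ perform a sweep, always with positive inner products, and end at a positive multiple of $J(z')$ for some $z'\in\mathbb R^k$. If $r^0=J(z)$, they end at $\lambda J(\Phi(z))$. The hypotheses hold for $r^0=J(z)$ whenever $z\in\bar P$.*

*Proof.* By Lemma 3, the stages end at $r=\tau e+To$, where $\tau=e^Tv$ and $a_0^Tr=C\tau\ge S/2$. Since $\|o\|\le\delta$, every other atom has inner product at most $\|To\|\le S/4$ with $r$, in absolute value. So $a_0$ is chosen.

As $a_0$ is orthogonal to $V$, the new residual is $CS\tau(\kappa e+w)+To$ by (3.7). It has the stated form. If $r^0=J(z)$, then $\tau=\kappa$ and $To=\lambda\eta\Phi(z)$. The last assertion follows from $\|\kappa e+\eta z\|\le2\theta\le\delta$. □

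## 4. Controlling All Starting Points

Theorem 4 covers only special residuals, whereas (F) concerns all starting points. We therefore add variables whose slopes serve as tests. When one of them is selected, it jumps to a bound and the run leaves the simulation.

Call $r$ *regular* if it occurs in a sweep from some $J(z)$, $z\in P$, before the restart atom is applied. A regular $r$ satisfies $\|r\|\le2$ and $e^Tr=\kappa$. Moreover, either $r=J(z)$ or $a_0^Tr\ge S/2$.

For each guard $\ell$, choose a rational linear form $\hat\ell$ on $E$ with $\hat\ell(J(z))=\ell(z)$. This is possible because $c_0^TJ(z)=1$. Write $\omega=c_0^Tr$, let $r_i$ and $w_i$ denote coordinates in $E$, and put

$$\pi=Ke+c_0+\sum_{i=0}^kh_i+2(k+1)\sum_{j=1}^Lc_j.$$

The *tests* are the following linear forms in $r$, for both signs, all $1\le i\le\nu$, and all guards $\ell$:

$$-2a_0^Tr, \tag{4.1}$$

$$\pm2\nu r_i-Ke^Tr, \tag{4.2}$$

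$$\tfrac4\theta\big[\pm(r_i-\omega w_i)-\theta\omega\big]-Ka_0^Tr, \tag{4.3}$$

$$\omega-\hat\ell(r)-Ka_0^Tr, \tag{4.4}$$

$$-K'\pi^Tr. \tag{4.5}$$

Here $K'>0$ is chosen below. The bounds on regular residuals let us compute a rational $K$ so large that the following holds. We have $a^T\pi>0$ for every atom $a$, and all tests are nonpositive at regular residuals, except possibly (4.4) at $r=J(z)$. For (4.3) at $J(z)$, note that all coordinates of $J(z)-w$ lie in $[-\theta,\theta]$. In the exceptional case the test has the value $1-\ell(z)<1=c_0^Tr$. Consequently,

$$\text{at a regular residual, every test is smaller than }\max_ia_i^Tr. \tag{4.6}$$

Write the tests as $s_j^Tr$. Let $W$ have the columns $s_j$, and let $A$ have the atoms (3.2) and (3.3) as columns. Put $\mu=\min_ia_i^T\pi$, and let $x^\circ$ be the multiple of the all-ones vector $\mathbf 1$ with $\pi^TAx^\circ=\mu/4$. Its entries lie in $(0,\frac14]$. Define

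$$r(y,x)=A(x^\circ-x)-Wy.$$

Test (4.5) contributes $K'\pi$ to $r(\mathbf 1,x)$. Choose a rational $K'$ so large that

$$a_i^Tr(\mathbf 1,x)>0\quad\text{for all }i\text{ and all }0\le x\le\mathbf 1. \tag{4.7}$$

With $\Lambda=1+\max_j\|s_j\|^2$, our problem is

$$g(y,x)=-\tfrac12\|r(y,x)\|^2+\tfrac\Lambda2(\mathbf 1^Ty)^2\to\max!\quad\text{subject to}\quad(y,x)\in[0,1]^n. \tag{4.8}$$

The variables $y$ are listed first. The data are rational and computable from the loop, and $n$ depends only on $k$ and the number of guards. The slopes are

$$\frac{\partial g}{\partial x_i}=a_i^Tr,\qquad\frac{\partial g}{\partial y_j}=s_j^Tr+\Lambda\,\mathbf 1^Ty. \tag{4.9}$$

LEMMA 5. (a) *The Hessian of* (4.8) *is indefinite and has exactly one positive eigenvalue. The KKT points are the vertex $\mathbf 1$, where $g>0$, and the points with $y=0$ and $r=0$, where $g=0$.*

(b) *Along an infinite run, $g\le0$ throughout, $y=0$ from some step on, and $r\to0$.*

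(c) *One can compute $\epsilon\in(0,\frac12]$ such that $y=0$ and $\|r\|\le\epsilon$ imply $x\le\frac12\mathbf 1$. At such a point, a step increasing $x_i$ replaces $r$ by $\Pi(a_i)r$.*

*Proof.* (a) The Hessian is a negative semidefinite matrix plus a matrix of rank one. Its diagonal entries are $-1$ for the $x_i$ and at least $1$ for the $y_j$. This proves the first assertion.

At a KKT point, $x$ minimizes the convex function $\|r(y,\cdot)\|^2$ over its cube. Hence

$$\|r(y,x)\|\le\|r(y,x^\circ)\|\le\max_j\|s_j\|\cdot\mathbf 1^Ty. \tag{4.10}$$

If $y=0$, then $r=0$. Otherwise (4.9) gives $\partial g/\partial y_j\ge\mathbf 1^Ty>0$ for all $j$. So $y=\mathbf 1$, and (4.7) gives $x=\mathbf 1$.

Conversely, the gradient vanishes where $y=0$ and $r=0$. At the vertex $\mathbf 1$, (4.7) shows that $x$ minimizes $\|r(\mathbf 1,\cdot)\|^2$, so (4.10) holds. Hence $g$ and all its partial derivatives are positive there.

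(b) Since $g$ is convex in $y_j$, a step in $y_j$ ends at a bound. Every later step in $y_j$ has length $1$ and gains at least $\frac12$. So $y$ is eventually constant.

Call a step in $x_i$ *short* if it starts with $0<x_i<1$ and ends at a bound. At most $n$ short steps can follow one another. Any other step in $x_i$, of initial slope $\sigma$, has length $\min\{\sigma,1\}$ and gains at least $\frac12\sigma\min\{\sigma,1\}$. Since $g$ is bounded, the largest feasible slope tends to $0$ along a subsequence of the run. A direction that is feasible at a point is feasible at all nearby points of the cube. Therefore this subsequence accumulates at a KKT point.

That point is not $\mathbf 1$. Indeed, for small $\epsilon'>0$, all partial derivatives exceed $\epsilon'$ on $[1-\epsilon',1]^n$. There each step raises a variable to $1$, and the run ends. So eventually $y=0$, and $g$ increases to $0$. Since $g=-\frac12\|r\|^2$ when $y=0$, we get $r\to0$.

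(c) Take a positive rational $\epsilon\le\min\{\frac12,\mu/(4\|\pi\|)\}$. Then

$$\mu x_i\le\pi^TAx=\mu/4-\pi^Tr\le\mu/2.$$

The unconstrained step length is $a_i^Tr\le\frac12$, so the upper bound does not shorten the step. □

THEOREM 6. *Problem* (4.8) *has the following properties.*

(a) *If some run is infinite, then some orbit of $\Phi$ stays in $\bar P$. If that run obeys the least-index rule, some orbit stays in $P$.*

(b) *To each $z\in P$ belongs a starting point, rational and computable if $z$ is rational, with two properties. If the orbit of $z$ stays in $P$, every run from this point is infinite. If the orbit leaves $\bar P$, every run from this point is finite.*

*Proof.* (a) By Lemma 5 we may discard finitely many steps and assume that $y=0$ and $0<\|r\|\le\epsilon$ throughout. By (4.9), each test is then the slope of a feasible direction that is never chosen. So

$$\text{every test}\ \le\ \text{slope of the chosen direction}\ \le\ \|r\|. \tag{4.11}$$

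Under the least-index rule the first inequality is strict.

*The restart atom is used at some step.* Otherwise $e^Tr$ would be constant, and hence zero because $r\to0$. Then (4.2) and (4.11) would give $2\nu\max_i|r_i|\le\|r\|$, which is impossible. When $a_0$ is used, we have $a_0^Tr>0$, for otherwise test (4.1) would be twice the chosen slope. By Lemma 5(c), this step ends with $a_0^Tr=0$.

*Whenever $a_0^Tr=0$, a sweep follows.* Put $d=\|r-\omega w\|$, so that $\|r\|\le d+2|\omega|$. From (4.3) and (4.11) we get

$$d\le\nu\theta\big(\omega+\tfrac14\|r\|\big)\le\tfrac\delta2\big(\omega+\tfrac12|\omega|+\tfrac14d\big),$$

and hence $\frac34d\le\frac\delta2(\omega+\frac12|\omega|)$. If $\omega\le0$, this forces $\omega=d=0$ and so $r=0$, which is excluded. Thus $\omega>0$ and $d\le\delta\omega$, and Theorem 4 applies to $r/\omega$. Its greedy steps all increase variables, so by Lemma 5(c) they are feasible and are not shortened. The run therefore follows them and arrives at a positive multiple of some $J(z')$.

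*The guards are respected.* At a residual $\omega J(z')$ of the run we again have $a_0^Tr=0$, so another sweep begins. Its first step has slope $\omega$. Now (4.4) and (4.11) give $\omega(1-\ell(z'))\le\omega$ for every guard. Hence $z'\in\bar P$, and $z'\in P$ under the least-index rule. The sweep ends at $\lambda\omega J(\Phi(z'))$. Induction proves (a).

(b) The atoms span $E$, and $x^\circ$ is interior to its cube. So for small rational $\omega>0$ there is a feasible $x$ with $r(0,x)=\omega J(z)$ and $\|r(0,x)\|\le\epsilon$. We start at $(0,x)$.

Suppose the orbit of $z$ stays in $P$. By Theorem 4, Lemma 5(c) and (4.6), every residual is a positive multiple of a regular one, and no $y_j$ is ever chosen. The run consists of infinitely many sweeps.

Now suppose only that some run from $(0,x)$ is infinite. Since $g\ge-\frac18$ initially, a step in some $y_j$ would raise $g$ to at least $\frac38$, contrary to Lemma 5(b). So the induction in (a) applies from the start, and the orbit of $z$ stays in $\bar P$. □

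## 5. The Finiteness Question Is Undecidable

We use two results from computability theory. The first is Hooper's theorem [7]: it is undecidable whether a Turing machine has an infinite computation when the initial state and the entire infinite tape may be chosen freely.

For the second, let $R_1,R_2,\dots$ be a standard enumeration of the recursively enumerable binary relations on $\mathbb N$. An *infinite chain* of $R_j$ is a sequence $n_0,n_1,\dots$ with $(n_t,n_{t+1})\in R_j$ for all $t$. The set of $j$ for which $R_j$ has no infinite chain is $\Pi^1_1$-complete under many-one reductions. This is a form of the theorem on recursive trees without infinite paths ([11], Ch. 16).

Let $\mathcal Q$ be the class of problems (1.1) with rational data and $M=[0,1]^n$ in which $Q$ is indefinite with exactly one positive eigenvalue, and $g$ takes exactly two values at KKT points.

THEOREM 7. *The following holds for the method specified in Section 1.*

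(a) *Under the least-index rule, the set of rational problems on unit cubes that satisfy* (F) *is $\Pi^1_1$-complete. Hardness holds already for the problems in $\mathcal Q$ whose dimension is at most a certain absolute constant.*

(b) *No algorithm distinguishes the problems in $\mathcal Q$ for which all runs are finite from those having a starting point from which all runs are infinite. So* (F) *is undecidable on $\mathcal Q$ for every way of breaking ties.*

(c) *There is one problem in $\mathcal Q$ for which, however ties are broken, it is undecidable whether the run from a given rational point is finite.*

*Proof.* (a) Given a problem and an integer $t$, consider the starting points whose runs end within $t$ steps. Each step is piecewise affine with rational data, so we can compute a Boolean combination of rational linear inequalities describing this set. Thus (F) has the form "for every real vector there is a $t$ such that an arithmetical condition holds". It is therefore a $\Pi^1_1$ property.

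For hardness, associate with $j$ a machine that works in rounds. A round begins in state $1$, which is not visited during the round, and proceeds as follows.

1. Read a block $1^a0$ from the first stack and a block $1^b0$ from the third.
2. Push a word encoding $j$.
3. Run a fixed universal program which terminates if and only if $(a,b)\in R_j$. It uses the first two stacks as a tape with movable end markers, so their earlier contents do not matter.
4. Leave $1^b0$ on top of the first stack and return to state $1$.

Mark exactly the instructions of state $1$. A recurrent computation, wherever it starts, completes infinitely many consecutive rounds and so yields an infinite chain of $R_j$. Conversely, an infinite chain yields a recurrent computation: start in state $1$, with $1^{n_0}0$ on top of the first stack and $1^{n_1}0\,1^{n_2}0\dots$ on the third.

By Lemma 1(a) and Theorem 6, the associated problem (4.8) satisfies (F) if and only if $R_j$ has no infinite chain. It belongs to $\mathcal Q$ by Lemma 5(a). Only the word pushed in step 2 depends on $j$, so the dimension is bounded independently of $j$.

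(b) Translate a Turing machine as in Section 2 and mark all instructions. If it has an infinite computation, Lemma 1(a) and Theorem 6(b) give a point from which all runs are infinite. If it has none, all runs are finite by Lemma 1(b) and Theorem 6(a). Now apply Hooper's theorem.

(c) Take a fixed universal Turing machine and mark all instructions. By Lemma 1(c), each input determines a rational point $z\in P$. Its orbit leaves $\bar P$ if the machine halts, and stays in $P$ otherwise. Theorem 6(b) reduces the halting problem to the stated question. □

For a given starting point, neither constraints nor indefiniteness are needed.

THEOREM 8. *There is a rational matrix $A$ with columns of unit length such that, for the problem*

$$-\tfrac12\|Ax\|^2\to\max!\quad\text{subject to}\quad x\in\mathbb R^n,$$

*it is undecidable whether the run from a given rational point is finite, however ties are broken. Equivalently, it is undecidable whether matching pursuit with the dictionary $A$ reduces a given rational vector to zero in finitely many steps.*

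*Proof.* Use the loop from the proof of Theorem 7(c), and put $\chi(z)=\frac12(1-\Phi(z)_k)$. On codes of configurations, $\chi=1$ if the instruction is to halt, and $\chi=0$ otherwise. By (3.8), there is a rational linear map $T':H\to V$ with

$$T'o=\lambda\eta\big(\Phi(z)-\chi(z)z^*\big)+\tfrac43\kappa\,\chi(z)f_0 .$$

Its norm tends to $0$ with $S$. Choose $S$ so that (3.9) holds and $\|T'\|\le1/(8k)$. Build the atoms from $T'$ instead of $T$, and add $a^*=\frac15(3e+4f_0)$. Let $A$ have these columns. The residual is $r=-Ax$, and $x$ is a KKT point exactly when $r=0$.

Let $z$ be a code. By Lemma 3, the stages lead from $J(z)$ to $\kappa e+T'o$.

If $\chi(z)=0$, then $T'o=To$. The atom $a^*$ has inner product $\frac35\kappa$ with this residual, which is less than the value $C\kappa$ of $a_0$. So the sweep ends at $\lambda J(\Phi(z))$, as in Theorem 4.

If $\chi(z)=1$, the residual is $\kappa e+\frac43\kappa f_0=\frac53\kappa a^*$. The next greedy step reduces it to zero.

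Hence the run is finite if and only if the machine halts. Since the atoms span $E$, a rational $x$ with $-Ax=J(z)$ can be computed from the input. □

In Theorems 7(c) and 8, no computable function of the starting point bounds the lengths of the finite runs, since such a bound would decide termination. In contrast, the finiteness proof for COPOSGLOBAL in [4] bounds its number of iterations in terms of the number of constraints alone, under the nondegeneracy assumption made there. Decidable sufficient conditions for (F) remain possible, but by Theorem 7(b) each of them must miss some problems in $\mathcal Q$ on which every run is finite.

Our results concern exact arithmetic and the version of PRIMALG specified in Section 1. With the optional steps included, the runs depend on which directions the copositivity routine returns, and we make no claim about such implementations. The matrix $A^TA$ in Theorem 8 is singular, and we do not know whether that theorem extends to strictly concave objectives.

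## References

1. Ben-Amram, A. M. (2013), Mortality of iterated piecewise affine functions over the integers: decidability and complexity, *Proc. STACS 2013*, 514–525.
2. Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H., and Tsitsiklis, J. N. (2001), Deciding stability and mortality of piecewise affine dynamical systems, *Theoret. Comput. Sci.* **255**, 687–696.
3. Blondel, V. D., Bournez, O., Koiran, P., and Tsitsiklis, J. N. (2001), The stability of saturated linear dynamical systems is undecidable, *J. Comput. System Sci.* **62**, 442–462.
4. Bomze, I. M. and Danninger, G. (1994), A finite algorithm for solving general quadratic problems, *J. Global Optimization* **4**, 1–16.
5. Fearnley, J. and Savani, R. (2015), The complexity of the simplex method, *Proc. 47th ACM Symposium on Theory of Computing*, 201–208.
6. Harel, D. (1986), Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, *J. ACM* **33**, 224–248.
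7. Hooper, P. K. (1966), The undecidability of the Turing machine immortality problem, *J. Symbolic Logic* **31**, 219–234.
8. Koiran, P., Cosnard, M., and Garzon, M. (1994), Computability with low-dimensional dynamical systems, *Theoret. Comput. Sci.* **132**, 113–128.
9. Mallat, S. G. and Zhang, Z. (1993), Matching pursuits with time-frequency dictionaries, *IEEE Trans. Signal Processing* **41**, 3397–3415.
10. Oikhberg, T. (1999), Products of orthogonal projections, *Proc. Amer. Math. Soc.* **127**, 3659–3669.
11. Rogers, H., Jr. (1967), *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York.
12. Siegelmann, H. T. and Sontag, E. D. (1995), On the computational power of neural nets, *J. Comput. System Sci.* **50**, 132–150.
13. Šíma, J., Orponen, P., and Antti-Poika, T. (2000), On the computational complexity of binary and analog symmetric Hopfield nets, *Neural Computation* **12**, 2965–2989.
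14. Wolfe, P. (1972), On the convergence of gradient methods under constraint, *IBM J. Res. Develop.* **16**, 407–411.
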